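# Near-Optimal Designs for Estimating Main Effects in Bounded Black-Box Models: A $p^{3/2}$ Law for Unknown Log-Smooth Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Main effects of a black-box model are estimated by evaluating it at artificial inputs. Wide designs reduce variance, but they move the evaluations out of distribution (OOD). We determine the cost of the best design, up to logarithmic factors. The model is any function bounded by one. The $p$ features have an unknown density whose logarithm has Hessian norm at most $M$, and a holdout sample is available. The target is the set of all $p$ accumulated local effect (ALE) curves on a fixed number of smooth bins. We show that total mean squared error $\varepsilon^2$ costs

$$\frac{Mp^{3/2}}{\varepsilon^2}+\frac{M^2p}{\varepsilon^4}$$

evaluations. A non-adaptive randomized hypercube design attains this bound, given as many observations as evaluations. The lower bound covers all adaptive designs and all estimators. It holds for large $p$ when the sample size, $M$ and $1/\varepsilon$ are polynomial in $p$ and $\varepsilon\le c\sqrt M/\log^2p$. For fixed $M$ and accuracy $\varepsilon=(\log p)^{-a}$ with $a>2$, the optimal exponent of $p$ is therefore $3/2$. It is $2$ for designs that change one feature at a time, and $1$ if the feature distribution is known.

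## 1 Introduction

A main effect curve summarizes how a prediction changes with one input. Partial dependence (PD) [8] and ALE [3] compute such curves by changing one coordinate of an observation and evaluating the model there. Chang and Chang [4] posed the choice of evaluation points as a *design problem*. Their estimator, A2D2E, uses the $2^p$ vertices of a small hypercube around each observation and shares them among all features. The design is D-optimal for a local linear model with independent errors.

This leaves the design problem for a general black box open. The model need not be locally linear, its OOD behaviour is arbitrary, and the analyst has only a sample from which to judge which points are OOD. How many evaluations does the best design need? How much is gained by varying all features together? What does feature correlation cost?

**Main contributions.** We answer these questions for bounded models, log-smooth feature densities and fixed smooth bins. First, we construct a design whose size is the quantity in the abstract, up to logarithms (Sec. 2.2 and Theorem 1). It uses randomly chosen vertices of random boxes, and it removes the OOD bias within subspaces computed from the responses. Second, in the parameter range stated above, we prove that no adaptive design does better by more than logarithmic factors (Theorem 2). This is the main result. For $M=2$ it holds even for strongly log-concave features with condition number three. Finally, at inverse-polylogarithmic accuracy, we show that varying all features together saves a factor $\sqrt p$, up to logarithms, over the best one-at-a-time design (Corollary 1). The classical factorial argument for linear models would suggest a factor $p$.

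### 1.1 Related to Previous Works

Apley and Zhu [3] and Chang and Chang [4] prove consistency of their estimators. Heiß et al. [13] decompose the errors of PD and ALE into bias and variance components. DALE [11] avoids artificial points but needs gradients. Moosbauer et al. [15] choose evaluations adaptively to improve PD estimates, and Zhang et al. [22] estimate the ALE functional from passive regression data in fixed dimension. Slack et al. [18] and Xin et al. [21] fool particular explanation methods by altering the model at OOD points. To our knowledge, no earlier work determines how the cost of the best main effect design grows with the dimension. Appendix A reviews related work on slope estimation and credits the techniques we use.

## 2 Proposed Method

**Notations.** The black box is $f:\mathbb R^p\to[-1,1]$, and $x_1,\dots,x_n$ are observations of $X\sim P$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. Throughout, $Z\sim N(0,I_p)$ and $\zeta\sim N(0,1)$ are independent of everything else.

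### 2.1 Effect Estimation as a Minimax Design Problem

Fix nonzero bin weights $w_1,\dots,w_K:\mathbb R\to[0,1]$ with two bounded continuous derivatives, such as cubic B-splines. Fix also $0<\tau\le\frac12\min_k\mathbb Ew_k(\zeta)$. Constants $c,C>0$ may depend on these choices, but not on $p$, $M$, $n$ or $\varepsilon$.

**Assumption 1.** The function $f$ is measurable and $|f|\le1$. The law $P$ has density $e^{-V}$, where $V\in C^2(\mathbb R^p)$ and $\|\nabla^2V\|\le M$ for a given $M\ge2$. Every bin has mass $\mathbb Ew_k(X_d)\ge\tau$. The observations are i.i.d. from $P$ and independent of $f$.

The parameter $M$ reflects collinearity. For standardized Gaussian features with common correlation $\varrho\ge0$, the Hessian norm is $1/(1-\varrho)$.

**Definition 1 (Binned main effects).** For $d\le p$ and $k\le K$, let

$$
\beta_{d,k}=\frac{\mathbb E\big[f(X)\{w_k(X_d)\,\partial_dV(X)-w_k'(X_d)\}\big]}{\mathbb E\,w_k(X_d)}.\tag{1}
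$$

The main effect curve of feature $d$ is $z\mapsto\sum_k\beta_{d,k}\int_0^zw_k$, up to centering.

For Lipschitz $f$, integration by parts turns the numerator into $\mathbb E[w_k(X_d)\partial_df(X)]$. Thus $\beta_{d,k}$ is the average local slope in bin $k$, as in [4, 11], with the bin indicator replaced by $w_k$. Smooth weights make this target well defined for every bounded $f$.

Our loss is $|\hat\beta-\beta|^2=\sum_{d,k}(\hat\beta_{d,k}-\beta_{d,k})^2$. On any fixed bounded interval where the weights are linearly independent, it is equivalent to the total squared $L^2$ error of the centered curves. We sum over features because $|\beta|\le C\sqrt M$ in every dimension (Proposition 1(c)). The relative accuracy is then

$$\eta=\varepsilon\sqrt{2/M}.$$

**Definition 2 (Designs).** A *procedure of size $N$* sees the observations, evaluates $f$ exactly at no more than $N$ points, and returns $\hat\beta$. It may be randomized, and each point may depend on earlier responses. It is *$\varepsilon$-accurate* if $\mathbb E|\hat\beta-\beta|^2\le\varepsilon^2$ whenever Assumption 1 holds. It is *one-at-a-time* if each evaluation point differs from some observation in at most one coordinate.

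PD, ALE and coordinatewise finite differences all use one-at-a-time designs.

### 2.2 A Multilevel Randomized Hypercube Design

We work in *standard units*, obtained by multiplying all features by $\sqrt{M/2}$. Then $\|\nabla^2V\|\le2$, the derivative bounds of the weights do not increase, and the required accuracy is $\eta$. We describe the method for one weight $w$. The same evaluations serve all $K$ weights.

**Random vertices.** A *probe at scale $t$*, anchored at an observation $X$, is the vector

$$Q_t=t^{-1/2}f(X+\sqrt t\,Z)\,\big(w(X_d)Z_d\big)_{d\le p}.$$

It evaluates $f$ once, at a uniformly random vertex of the box around $X$ with half-edges $\sqrt t\,|Z_d|$. An average of $N$ independent probes has total variance at most $p/(tN)$. Its bias for the numerators in (1) is $O(t\sqrt p+\sqrt t)$ by Lemma 2. Taking $t$ just below $p^{-1/2}$ gives the exponent $3/2$.

**Bias correction.** The leading bias is a weighted average of local gradients. The weights depend on $V$ and are unknown. Nevertheless, the average lies close to the span of a small sample of local gradients, and it can be estimated cheaply within that span.

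**Algorithm 1** (accuracy parameter $\eta\in(0,1]$). Every probe uses a fresh $Z$ and, except in step 3(a), a fresh anchor.

1. Set $t_0=\min(p^{-1/2},\eta^2)$ and $t_j=2^{-j}t_0$. Let $J\ge0$ be the first index with $t_J\le\eta p^{-1/2}$.
2. Let $\hat b$ be the mean of $n_0=\lceil p/(t_0\eta^2)\rceil$ probes at scale $t_0$.
3. For $j=1,\dots,J$, set $r_j=\lceil J^2pt_j/\eta^2\rceil$ and $n_j=\lceil J^2r_j/(t_j\eta^2)\rceil$, and do the following.
   - (a) Take $r_j$ fresh anchors. For each, draw a scale uniformly from $[t_j,2t_j]$ and average $p$ probes at that anchor and scale. Let $\Pi_j$ be the orthogonal projection onto the span of these $r_j$ averages.
   - (b) Let $\hat\Delta_j$ be the mean of $n_j$ probes at scale $t_j$ minus the mean of $n_j$ probes at scale $2t_j$. Add $\Pi_j\hat\Delta_j$ to $\hat b$.
4. Return $\hat\beta_d=\hat b_d/\max\{\tau,\,n^{-1}\sum_iw(x_{i,d})\}$ for all $d$.

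The design is non-adaptive, since all points can be chosen before any response is seen.

## 3 Theoretical Results

We first bound the cost of this design and then show that it is nearly optimal. Write

$$\mathcal N=\frac{Mp^{3/2}}{\varepsilon^2}+\frac{M^2p}{\varepsilon^4}\ \asymp\ \frac{p^{3/2}}{\eta^2}+\frac p{\eta^4}.$$

**Theorem 1 (Upper bound).** Let $0<\eta\le1$. Each of the following procedures is $\varepsilon$-accurate, provided $n$ is at least its size $N$.

(a) Averaging probes at one suitable scale and applying step 4, with $N\le C(p^{3/2}\eta^{-3}+p\eta^{-4})$.

(b) Algorithm 1 run with accuracy parameter $c\eta$, with $N\le C\mathcal N\log^5(2/\eta)$.

The proof is in Appendix B.1.

**Theorem 2 (Lower bound for all designs).** Fix $A\ge1$. There are $c>0$ and $p_0$, depending on $A$, the weights and $\tau$, with the following property. Suppose that

$$p\ge p_0,\qquad\max(n,M,1/\eta)\le p^A,\qquad\eta\le c/\log^2p.$$

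Then every $\varepsilon$-accurate procedure has

$$N\ge c\,\mathcal N/\log^{10}p.$$

Every $\varepsilon$-accurate one-at-a-time procedure also has

$$N\ge c\,Mp^2/(\varepsilon^2\log^9p).$$

For $M=2$, both bounds hold even if accuracy is required only when $\frac12I\preceq\nabla^2V\preceq\frac32I$.

The proof (Appendix B.2) perturbs a Gaussian law with common correlation $1-2/M$ by two random fields. The sample alone cannot detect the perturbation. The first field stores the main effects in the phase of a complex-valued function, from which $f$ is built. The second scrambles that phase over distances greater than about $p^{1/4}$. Distant evaluations are then no more informative than those of Algorithm 1, even if the procedure approaches them through a chain of small adaptive steps.

## 4 Performance Comparison

The following upper bounds serve as benchmarks.

**Proposition 1.** Let Assumption 1 hold and $0<\eta\le1$.

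(a) If $P$ is known, mean squared error $\varepsilon^2$ is attainable with $Cp/\eta^2$ evaluations.

(b) There is an $\varepsilon$-accurate one-at-a-time procedure using $Cp^2/\eta^4$ evaluations and $Cp/\eta^4$ observations.

(c) For any $f^*\in L^2(P)$, the slopes defined by (1) satisfy $|\beta(f)-\beta(f^*)|\le C\sqrt M\,\|f-f^*\|_{L^2(P)}$.

Part (c) transfers Theorem 1 from a surrogate $f$ to the true regression function $f^*$. The additional error involves only in-distribution prediction error.

**Corollary 1 (Three exponents).** Fix $M\ge2$, $a>2$ and $A\ge2$. Let $\varepsilon=(\log p)^{-a}$ and $p^2\le n\le p^A$. As $p\to\infty$, the least number of evaluations needed for $\varepsilon$-accuracy is as follows, up to powers of $\log p$.

| Feature law | Allowed designs | Evaluations |
|---|---|---|
| Known | All | $p$ |
| Unknown | All, adaptive or not | $p^{3/2}$ |
| Unknown | One-at-a-time | $p^2$ |

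**Limitations.** These are worst-case results, and we report no experiments. The hard models are rough, so smooth or additive models may be cheaper. We do not treat exact gradient access, densities with bounded support, or reuse of the training sample. We do not optimize the dependence on the bins or the logarithmic factors, and the lower bound does not cover constant $\eta$.

## 5 Conclusion

The proposal of [4] to share evaluations among all features gives a polynomial gain in the worst case, once the full hypercube is replaced by random vertices of random boxes. In the setting of Corollary 1 the gain is $\sqrt p$ up to logarithms, and no design gains more. The remaining factor $\sqrt p$ is the cost of not knowing the feature distribution. Determining the exponent for structured models, such as shallow tree ensembles, remains open.

## A Review of Slope Estimation Literature and Techniques

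Formula (1) is the integration by parts used for average derivatives [12]. Simultaneous random perturbations and Gaussian smoothing are standard in derivative-free optimization [19, 16]. The minimax results of [2, 14] concern the gradient at one point under noisy evaluations. Here evaluations are exact, and the gradient is averaged over an unknown law.

The scale $t=p^{-1/2}$ is also the worst-case optimal step size of the Metropolis-adjusted Langevin algorithm. Chewi et al. [5] prove this using an oscillating perturbation of a Gaussian, an idea that our construction shares. Their lower bound concerns that one algorithm.

Algorithm 1 combines multilevel Monte Carlo [9], spans of sampled gradients [7] and Maurey's sampling argument [17]. The lower bound uses planting, as in [1], the exponential conjugation of Combes and Thomas [6], and the van Trees inequality [10]. Lemma 1 is a standard Bochner-type estimate.

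## B Technical Results

All proofs are in standard units unless stated otherwise.

### B.1 Proof of Theorem 1

Fix a weight $w$, and let $b(0)\in\mathbb R^p$ be the vector of numerators in (1). For a $C^1$ vector field $a$, put $D^*a=\langle a,\nabla V\rangle-\operatorname{div}a$. A cutoff argument gives $\mathbb E\langle a,\nabla u\rangle=\mathbb E[uD^*a]$ for $u\in C^1$, whenever both integrands and $|ua|$ are integrable.

**Lemma 1.** Every $C^1$ vector field satisfies

$$\mathbb E(D^*a)^2\le\mathbb E\|\nabla a\|_F^2+2\mathbb E|a|^2.\tag{2}$$

Consequently $\mathbb E(\partial_dV)^2\le2$, and $S=D^*\nabla V$ satisfies $\mathbb ES^2\le8p$. For a unit vector $v$, the function

$$g_v(x)=\sum_dv_d\{w(x_d)\partial_dV(x)-w'(x_d)\}$$

satisfies $\mathbb Eg_v^2+\mathbb E|\nabla g_v|^2\le C$.

*Proof.* For $a\in C_c^2$ we have $\partial_iD^*a=D^*\partial_ia+(\nabla^2V\,a)_i$. Two integrations by parts give

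$$\mathbb E(D^*a)^2=\mathbb E\sum_{i,j}\partial_ia_j\,\partial_ja_i+\mathbb E\langle a,\nabla^2V\,a\rangle,$$

which implies (2). Mollification extends (2) to $C_c^1$. Cutoffs and Fatou's lemma extend it to $C^1$.

Now take $a=e_d$, then $a=\nabla V$, and then $a=(v_dw(x_d))_d$. In the last case $D^*a=g_v$, and

$$\nabla g_v=\nabla^2V\,a+\big(v_d\{w'(x_d)\partial_dV-w''(x_d)\}\big)_d$$

has bounded second moment. ∎

Let $f_t(x)=\mathbb Ef(x+\sqrt tZ)$. For $t>0$ this function has bounded derivatives of all orders and solves $\partial_tf_t=\frac12\Delta f_t$. Also $|f_t|\le1$ and $\nabla f_t(x)=t^{-1/2}\mathbb E[f(x+\sqrt tZ)Z]$, so $|\nabla f_t|\le t^{-1/2}$. Define

$$\Gamma_t(x)=(w(x_d)\partial_df_t(x))_d,\qquad b(t)=\mathbb E\Gamma_t(X).$$

Then

$$\mathbb E[Q_t\mid X]=\Gamma_t(X),\qquad\mathbb E[Q_tQ_t^\top\mid X]\preceq I/t.\tag{3}$$

**Lemma 2.** For $t>0$,

$$|b(t)-b(0)|\le C(t\sqrt p+\sqrt t),\qquad\big|b'(t)-\tfrac12\mathbb E[S\,\Gamma_t]\big|\le Ct^{-1/2}.$$

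*Proof.* Let $g\in C^1$ with $g,\nabla g\in L^2(P)$, and let $u$ be bounded with two bounded continuous derivatives. Integrating by parts twice gives

$$\mathbb E[g\Delta u]=\mathbb E\big[u\,(gS-\langle\nabla g,\nabla V\rangle)\big]-\mathbb E\langle\nabla g,\nabla u\rangle.\tag{4}$$

We have $\langle v,b(t)\rangle=\mathbb E[g_vf_t]$. Apply (4) with $g=g_v$ and $u=f_t$. Lemma 1 and Cauchy–Schwarz give $|\langle v,b'(t)\rangle|\le C(\sqrt p+t^{-1/2})$. As $t\to0$, $f_t\to f$ almost everywhere, so $b(t)\to b(0)$. Integrating in $t$ proves the first claim.

Next apply (4) with $g=w(x_d)$ and $u=\partial_df_t$, and integrate its last term by parts:

$$2b_d'(t)=\mathbb E[S\,\Gamma_{t,d}]+\mathbb E\big[\partial_df_t\,\{w''(X_d)-2w'(X_d)\partial_dV\}\big].$$

The squares of the last terms sum to at most $C\,\mathbb E|\nabla f_t|^2\le C/t$. ∎

**Part (a).** Take $t=\min(\eta p^{-1/2},\eta^2)$ and average $\lceil p/(t\eta^2)\rceil$ probes. By (3) and Lemma 2, $\mathbb E|\hat b-b(0)|^2\le C\eta^2$.

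**Part (b).** Let $\Delta_j=b(t_j)-b(2t_j)$, and let $\bar Q$ be the average in step 2. Then

$$\hat b-b(0)=\{\bar Q-b(t_0)\}+\sum_j\Pi_j(\hat\Delta_j-\Delta_j)-\sum_j(I-\Pi_j)\Delta_j+\{b(t_J)-b(0)\}.$$

The first and last terms have root mean square at most $C\eta$. Since $\Pi_j$ is independent of $\hat\Delta_j$ and has rank at most $r_j$, (3) gives

$$\mathbb E|\Pi_j(\hat\Delta_j-\Delta_j)|^2\le\frac{2r_j}{t_jn_j}\le\frac{2\eta^2}{J^2}.$$

Let $X^{(i)}$ and $\tilde\Gamma_i$ be the anchors and averages in step 3(a). By (3) and $|\Gamma_t|\le t^{-1/2}$, we have $\mathbb E[|\tilde\Gamma_i|^2\mid X^{(i)}]\le2/t_j$. Consider the vector

$$-\frac{t_j}{2r_j}\sum_{i\le r_j}S(X^{(i)})\,\tilde\Gamma_i,$$

which lies in the range of $\Pi_j$. Its mean is $-\frac12\int_{t_j}^{2t_j}\mathbb E[S\Gamma_t]\,dt$, which is within $C\sqrt{t_j}$ of $\Delta_j$ by Lemma 2. Its total variance is at most $4pt_j/r_j\le4\eta^2/J^2$. Hence

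$$\big(\mathbb E|(I-\Pi_j)\Delta_j|^2\big)^{1/2}\le C\sqrt{t_j}+2\eta/J.$$

Since $\sum_j\sqrt{t_j}\le C\eta$, the triangle inequality gives $\mathbb E|\hat b-b(0)|^2\le C\eta^2$.

To count evaluations, note that $J\le\lceil\log_2(1/\eta)\rceil$. For $1\le j\le J$, minimality of $J$ gives $pt_j/\eta^2\ge1/2$, so rounding up costs only a constant factor. Thus

$$N=n_0+\sum_j(pr_j+2n_j)\le C(1+J^2)\frac{p^{3/2}}{\eta^2}+C(1+J^5)\frac p{\eta^4}.$$

**Denominators.** Each denominator in step 4 is at least $\tau$ and has mean squared error at most $1/n$. Lemma 1 gives $|b(0)|\le C$, and $n\ge N\ge\eta^{-2}$. In both parts, therefore, the error for the weight $w$ is at most

$$C\,\mathbb E|\hat b-b(0)|^2+C|b(0)|^2/n\le C\eta^2.$$

Sum over the $K$ weights and replace $\eta$ by $c\eta$. ∎

### B.2 Proof of Theorem 2

Constants may now depend on $A$. We may assume $n\ge2$ and $N\le p^{4A+2}$. Call a quantity *negligible* if it is $O(p^{-j})$ for every fixed $j$, uniformly over the allowed parameters. We identify $\mathbb C$ with $\mathbb R^2$ and write $\mathrm i=\sqrt{-1}$.

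#### The hard instances

Let $\kappa=e^{-1/2}\mathbb E[\operatorname{Re}(Y)\mathbf 1\{|Y|\le1\}]$ for $Y\sim N((1,0),2I_2)$. Reflection in the imaginary axis shows that $\kappa>0$. Set

$$\mu=4\eta/\kappa,\qquad L=\mu\sqrt p\log p,\qquad\ell^2=\sqrt p\log p,\qquad\rho=\ell\log p,\qquad R=2p\sqrt M.$$

Taking $c$ small ensures $p^{-A}\le\mu\le\log^{-2}p$, so that $L\le\sqrt p/\log p$.

Let $\gamma$ be the law of $Z+\sqrt{M/2-1}\,\zeta\,(1,\dots,1)$. Its precision matrix has norm at most one. In the original units its marginals are standard normal, so every bin has $\gamma$-mass at least $2\tau$.

Call a pair $(x,y)$ *good* if $|x|,|y|\le R$ and $|x-y|\ge\sqrt p$. By Gaussian and chi-squared tail bounds, the other pairs have $\gamma\otimes\gamma$-measure at most $e^{-cp}$. The convex set

$$\Omega=\{x:\ |x|\le R,\ \max_dx_d-\min_dx_d\le2\log p\}$$

has a complement of negligible $\gamma$-measure.

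Draw $\theta\in\mathbb R^p$ with independent coordinates of density $\sqrt p\cos^2(\pi\sqrt p\,\theta_d/2)$ on $[-p^{-1/2},p^{-1/2}]$. Then $|\theta|\le1$, and each coordinate's prior has Fisher information $\pi^2p$.

Write $\mathsf k_\lambda(y)=e^{-|y|^2/(2\lambda^2)}$. Independently of $\theta$, take independent smooth centered Gaussian fields $G,H_1,H_2$, with covariances $\mathsf k_L,\mathsf k_\ell,\mathsf k_\ell$ respectively. Put $H=H_1+\mathrm iH_2$ and

$$W=\mu L^2\langle\theta,\nabla G\rangle+H_1,\qquad\sigma^2=\operatorname{Var}(W(x)\mid\theta)=\mu^2L^2|\theta|^2+1=o(p).$$

Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to one for $|x|\le R$ and zero for $|x|\ge2R$, with $\|\nabla^j\chi\|\le CR^{-j}$ for $j=1,2$. The feature law is

$$dP=\frac{T\,d\gamma}{\mathcal Z},\qquad T=e^{\chi W-\sigma^2/2},\qquad\mathcal Z=\int T\,d\gamma.$$

Finally, take a mesh $h\le1/p$, and let $[u]$ be the point of $h\mathbb Z^p$ nearest to $u$, with a fixed rule for ties. Attach independent variables $\xi_v\sim N(0,I_2)$ to the grid points. The black box is

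$$f(u)=\phi\Big(e^{\mathrm iG([u])}\big(H([u])+\xi_{[u]}\big)\Big)\mathbf 1\{[u]\in\Omega\},\qquad\phi(y)=\operatorname{Im}(y)\mathbf 1\{|y|\le1\}.$$

Once these objects are drawn, $f$ is a deterministic function bounded by one.

**Lemma 3.** For sufficiently small $h$, the following hold with probability $1-o(1)$. First, $\|\nabla^2(\chi W)\|\le\frac12$ everywhere. Second, $(f,P)$ satisfies Assumption 1. Third, $|\beta_{\cdot,1}-\kappa\mu\theta|\le\mu/p$.

*Proof. The Hessian.* Let $U$ be a centered Gaussian field with covariance $\mathsf k_1$, and let $0\le j\le3$. Consider $\nabla^jU(x)[v_1,\dots,v_j]$, indexed by $|x|\le R'$ and unit vectors $v_i$, where $R'\ge2$. The spectral measure of $U$ is $N(0,I_p)$. Hence this process has bounded variance, and its canonical metric is at most an absolute constant times Euclidean distance. Dudley's inequality [20] bounds the expected supremum by a constant times the integral of the square root of the metric entropy. This gives

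$$\mathbb E\sup_{|x|\le R'}\|\nabla^jU(x)\|\le C\sqrt{p\log R'}.$$

Rescale, and use $L,\ell\le R$ and $R/L,R/\ell\le p^C$, to obtain

$$\mathbb E\sup_x\|\nabla^2(\chi W)\|\le C\sqrt{p\log p}\,(\mu/L+\ell^{-2})\le C/\sqrt{\log p}.$$

Markov's inequality proves the first claim. It implies $\|\nabla^2V\|\le\frac32$, and also $\nabla^2V\succeq\frac12I$ when $M=2$.

*Averaging out the grid noise.* Put

$$\psi(z)=\mathbb E[(z+\xi)\mathbf 1\{|z+\xi|\le1\}],\qquad\bar f=\operatorname{Im}\big(e^{\mathrm iG}\psi(H)\big),$$

where $\xi\sim N(0,I_2)$. The function $\psi$ is smooth with bounded derivatives, and

$$\partial_d\bar f=\operatorname{Im}\big(\mathrm ie^{\mathrm iG}\,\partial_dG\,\psi(H)+e^{\mathrm iG}D\psi(H)[\partial_dH]\big).$$

Fix $\theta$ and $d$. The vector

$$\mathbf z_x=(G,\ L\partial_dG,\ H_1,\ H_2,\ \ell\partial_dH_1,\ \ell\partial_dH_2)(x)$$

is standard normal in $\mathbb R^6$. Its covariance with $W(x)$ is $\mathbf a=(0,\mu L\theta_d,1,0,0,0)$.

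Let $F(x)$ be either $1$ or $\partial_d\bar f(x)$. Then $F(x)=F_0(\mathbf z_x)$, where $|F_0(z)|+|\nabla F_0(z)|\le p^C(1+|z|)$. For $|x|\le R$, weighting by $T(x)$ shifts $\mathbf z_x$ by $\mathbf a$. Therefore

$$\mathbb E[F(x)T(x)]=\mathbb EF_0(\mathbf z_x+\mathbf a)=:\bar F.$$

By independence of the six coordinates, $\bar F$ equals $1$ in the first case and $\kappa\mu\theta_d$ in the second.

*Concentration.* For a good pair $(x,y)$, all covariances between $(\mathbf z_x,W(x))$ and $(\mathbf z_y,W(y))$ are negligible, because $\max(L,\ell)\le\sqrt p/\log p$. Gaussian tilting gives

$$\mathbb E[F(x)T(x)F(y)T(y)]=e^{\operatorname{Cov}(W(x),W(y))}\,\mathbb E\big[F_0(\mathbf z_x+\mathbf a+\mathbf a')F_0(\mathbf z_y+\mathbf a+\mathbf a'')\big],$$

with $\mathbf a',\mathbf a''$ negligible. Moreover, $(\mathbf z_x,\mathbf z_y)$ is the image of a standard normal vector in $\mathbb R^{12}$ under a matrix negligibly far from the identity. The display thus equals $\bar F^2$ up to a negligible error.

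For any pair, Hölder's inequality bounds the corresponding moments by $p^Ce^{C\sigma^2}=e^{o(p)}$. Pairs that are not good have measure at most $e^{-cp}$. So, for every deterministic function $|q|\le1$,

$$\mathbb E\Big(\int qFT\,d\gamma-\bar F\int q\,d\gamma\Big)^2\quad\text{is negligible.}\tag{5}$$

Apply (5) with $q=1$ and $q=w_k(x_d)$, and use Markov's inequality and a union bound. With probability $1-o(1)$, all bins have $P$-mass at least $\tau$, and both $\mathcal Z-1$ and $\beta_{\cdot,1}(\bar f)-\kappa\mu\theta$ are negligible. Here we integrated by parts in (1), which is allowed because $\partial_d\bar f\in L^1(P)$ almost surely.

*Discretization.* Since $\mathbb ET\le1$, the mass $P(\Omega^c)$ is negligible with probability $1-o(1)$. By Lemma 1 and Cauchy–Schwarz, replacing $\bar f$ by $\bar f\mathbf 1_\Omega$ then changes $\beta$ negligibly.

Now fix $\theta$ and the fields, and let $g\in L^2(P)$. As $h\to0$, the mean over $\xi$ of $\int fg\,dP$ tends to $\int_\Omega\bar fg\,dP$ by dominated convergence. Its variance is at most $\max_{\text{cells}}P(\text{cell})\int g^2dP$, which tends to zero. Thus $\beta(f)-\beta(\bar f\mathbf 1_\Omega)\to0$ in probability, both conditionally and unconditionally. A small enough $h$ completes the proof. ∎

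#### The sample carries no information by itself

Let $\mathbb P_0$ be the joint law of the hard instance and of $x_1,\dots,x_n$ drawn from $P$. Define a second law $\mathbb P_1$ as follows. Draw $x_1,\dots,x_n$ from $\gamma$, independently of $\theta$, of $\xi$, and of copies $G^0,H^0$ of the original fields. Then set

$$G=G^0+\mu\langle\theta,\Psi\rangle,\qquad H=H^0+s,$$

where

$$\Psi(u)=\sum_i(u-x_i)\,\mathsf k_L(u-x_i),\qquad s(u)=\sum_i\mathsf k_\ell(u-x_i).$$

**Lemma 4.** The total variation distance between $\mathbb P_0$ and $\mathbb P_1$ is $o(1)$.

*Proof.* The two shifts are the covariances of $G(u)$ and $H_1(u)$ with $\Xi=\sum_iW(x_i)$. By the Cameron–Martin formula, the shifted fields have density $\exp(\Xi-\frac12\operatorname{Var}\Xi)$ with respect to the original ones. When all pairs of observations are good, it follows that

$$\frac{d\mathbb P_1}{d\mathbb P_0}=\mathcal Z^n\exp\Big(-\sum_{i<j}\operatorname{Cov}(W(x_i),W(x_j))\Big).$$

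This is $1+o(1)$ when $\mathcal Z-1$ is negligible, which has probability $1-o(1)$ by (5). The $\mathbb P_0$-probability that $\mathcal Z\ge\frac12$ and some pair is not good is at most

$$4n^2\iint_{\text{not good}}\mathbb E[T(x)T(y)]\,d\gamma\,d\gamma\le4n^2e^{o(p)-cp}=o(1).\qquad∎$$

Under $\mathbb P_1$, with probability $1-o(1)$, all observations lie in $\Omega$ and all pairs are good. Call such a sample *regular*.

For a regular sample, every $u$ is at distance at least $\sqrt p/2$ from all observations except possibly the nearest. Those observations contribute negligibly to $\Psi$ and its Jacobian. The map $y\mapsto y\,\mathsf k_L(y)$ is 1-Lipschitz and bounded by $e^{-1/2}L$. Hence

$$\Psi\text{ is 2-Lipschitz},\qquad|\Psi(u)|\le\min\{L,\ 1+\min_i|u-x_i|\}.\tag{6}$$

#### Locality of Gaussian conditioning

The next lemma needs no separation or spacing condition on the points. This is what allows us to handle adaptive designs.

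**Lemma 5.** Let $u_1,\dots,u_q\in\mathbb R^p$, with $q\le N$. Put $\mathsf K=(\mathsf k_\ell(u_j-u_l))_{j,l}$ and $B=(I+\mathsf K)^{-1}$. For large $p$:

(a) $|B_{jl}|\le2e^{-|u_j-u_l|/\rho}$.

(b) For any $x$, the vector $\mathbf k=(\mathsf k_\ell(u_j-x))_j$ satisfies $|(B\mathbf k)_j|\le4e^{-|u_j-x|/\rho}$.

(c) If $r>0$ and vectors $\Psi_j\in\mathbb R^p$ satisfy $|\Psi_j-\Psi_l|\le2r(1+|u_j-u_l|/\rho)$, then

$$\big\|\big(B_{jl}|\Psi_j-\Psi_l|^2\big)_{j,l}\big\|\le Cr^2\log^3p.$$

*Proof.* (a) We prove this for $q\le N+1$. Fix a unit vector $v$ and put $E=\operatorname{diag}(e^{\langle v,u_j\rangle/\rho})$. With $y=u_j-u_l$, the symmetric part of $E\mathsf KE^{-1}$ has entries

$$\mathsf k_\ell(y)\cosh(\langle v,y\rangle/\rho)=e^{\ell^2/(2\rho^2)}\,\mathbb E\big[\cos(\ell\langle v,Z\rangle/\rho)\,e^{\mathrm i\langle Z,y\rangle/\ell}\big].$$

The cosine is nonnegative unless $|\langle v,Z\rangle|>\frac\pi2\log p$. Also $|\sum_ja_je^{\mathrm i\langle Z,u_j\rangle/\ell}|^2\le q|a|^2$. So, for real $a$,

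$$a^\top E\mathsf KE^{-1}a\ge-2q\,\Pr\big(|\zeta|>\tfrac\pi2\log p\big)|a|^2\ge-\tfrac12|a|^2.$$

It follows that $\|EBE^{-1}\|=\|(I+E\mathsf KE^{-1})^{-1}\|\le2$. Take $v$ in the direction of $u_j-u_l$ and read off entry $(j,l)$.

(b) Append $x$ to the points. By block inversion, the off-diagonal part of the new last column of the inverse is $-B\mathbf k/(2-\mathbf k^\top B\mathbf k)$. The denominator lies in $[1,2]$. Apply (a).

(c) Put $y_j=\langle Z,\Psi_j\rangle$. Let $\Lambda$ be the maximum of $1$ and the ratios $|y_j-y_l|/|\Psi_j-\Psi_l|$ over pairs with $\Psi_j\ne\Psi_l$. Each ratio is the absolute value of a standard normal variable, so $\mathbb E\Lambda^2\le C\log p$.

Consider the entire matrix function $B(z)=(B_{jl}e^{z(y_j-y_l)})_{j,l}$. On the imaginary axis it is unitarily equivalent to $B$, so its norm is at most one. On the strip $|\operatorname{Re}z|\le z_0:=1/(2r\Lambda)$, part (a) bounds each entry by $2e$, so the norm is at most $6q$. Hadamard's three-lines theorem gives

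$$\|B(z)\|\le(6q)^{|\operatorname{Re}z|/z_0}\le e\qquad\text{for }|z|\le z_0/\log(6q).$$

Cauchy's estimate then gives $\|B''(0)\|\le Cr^2\Lambda^2\log^2p$. The matrix in (c) is $\mathbb EB''(0)$. ∎

#### The information in adaptive evaluations

Work under $\mathbb P_1$. Condition on a regular sample, on $G^0$, and on the random seed of the procedure. These are independent of $(\theta,H^0,\xi)$.

We may round each query to the grid, and discard repeated queries and those outside $\Omega$, since their answers are already known. At the remaining points $u_1,u_2,\dots$ the response is $\phi(e^{\mathrm iG^0(u_j)}Y_j)$, where

$$Y_j=e^{\mathrm i\mu\langle\theta,\Psi_j\rangle}\big(H^0(u_j)+s(u_j)+\xi_{u_j}\big),\qquad\Psi_j=\Psi(u_j).$$

Let $r_0$ be a bound on all possible $|\Psi_j|$. By (6) we can always take $r_0=L$. For a one-at-a-time procedure we can also take $r_0=5\log p$. Indeed, up to rounding, such a query differs from an observation in one coordinate, and both points lie in $\Omega$, so their distance is at most $4\log p+1$. Put $r=\min(\rho,r_0)$.

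Disclosing every $Y_j$ would let the procedure seek out points with large $|Y_j|$, where the phase is more informative. The black box returns zero at those points. We therefore use an auxiliary experiment that withholds values predicted to be large and keeps all conditional laws Gaussian.

**The auxiliary experiment.** At step $j$, compute the Gaussian conditional law of $Y_j$ given $\theta$ and the values disclosed so far, treating their locations as fixed. It is $N(m_j,v_jI_2)$, where $m_j$ is smooth in $\theta$ and $v_j\in[1,2]$ does not depend on $\theta$. Using a fresh coin, disclose $Y_j$ with probability

$$\alpha_j=\Big(1+\exp\big(\sqrt{1+|m_j|^2}-\log^2p\big)\Big)^{-1}.$$

If $Y_j$ is disclosed, give the procedure its correct response. Otherwise give it zero. The transcript consists of the coin outcomes and the disclosed values.

Each query is a function of the earlier transcript, and each coin probability is a function of that transcript and $\theta$. By induction, $N(m_j,v_jI_2)$ is therefore the true law of $Y_j$ given $\theta$, the earlier transcript and the current coin.

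A response is wrong only if $Y_j$ is withheld and $|Y_j|\le1$. If $|m_j|\le\frac12\log^2p$, withholding has negligible probability. Otherwise $|Y_j|\le1$ has negligible probability. So the auxiliary and actual runs agree with probability $1-o(1)$.

**Lemma 6.** The trace $\mathcal I(\theta)$ of the Fisher information of the auxiliary transcript satisfies

$$\mathcal I(\theta)\le CN\mu^2r^2\log^7p.$$

*Proof.* Derivatives below are in $\theta$, with the transcript fixed. All moments are finite, because $\Omega$ contains finitely many grid points. Let $O$ be the set of disclosed steps.

The score is a sum of martingale differences. Coin $j$ contributes information at most $\alpha_j(1-\alpha_j)|\nabla m_j|^2$, and the disclosed value contributes $\alpha_j|\nabla m_j|^2/v_j$. Since $v_j\le2$,

$$\mathcal I(\theta)\le3\,\mathbb E\sum_{j\in O}|\nabla m_j|^2/v_j.\tag{7}$$

Define $\mathcal L(\theta)=\sum_{j\in O}|Y_j-m_j|^2/(2v_j)$. Its Laplacian is

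$$\Delta\mathcal L=\sum_{j\in O}\Big(|\nabla m_j|^2-\operatorname{Re}\big[\overline{(Y_j-m_j)}\,\Delta m_j\big]\Big)/v_j.$$

The second part of each summand has conditional mean zero. Thus (7) reads $\mathcal I(\theta)\le3\,\mathbb E\Delta\mathcal L$.

We now bound $\Delta\mathcal L$ for every transcript. Let $B$ be the matrix of Lemma 5 for the disclosed points. Put $U_j=e^{-\mathrm i\mu\langle\theta,\Psi_j\rangle}Y_j$ and $\mathbf s=(s(u_j))_{j\in O}$. Factoring a joint Gaussian density into its successive conditionals gives the algebraic identity

$$\mathcal L=\tfrac12(U-\mathbf s)^*B(U-\mathbf s).$$

Differentiating twice,

$$\Delta\mathcal L=-\frac{\mu^2}2\sum_{j,l\in O}B_{jl}|\Psi_j-\Psi_l|^2\,\overline{U_j}U_l+\mu^2\sum_{j\in O}(B\mathbf s)_j|\Psi_j|^2\operatorname{Re}U_j.\tag{8}$$

By (6), $|\Psi_j-\Psi_l|\le2\min(|u_j-u_l|,r_0)\le2r(1+|u_j-u_l|/\rho)$. So Lemma 5(c) applies to the first sum in (8). For the second sum, Lemma 5(b) gives

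$$|(B\mathbf s)_j|\,|\Psi_j|^2\le4\sum_ie^{-|u_j-x_i|/\rho}|\Psi_j|^2\le Cr^2.$$

To see the last inequality, let $y$ be the distance from $u_j$ to the nearest observation. By (6), that observation contributes at most $4e^{-y/\rho}\min(r_0,1+y)^2\le Cr^2$. The others contribute negligibly. Since $|U_j|=|Y_j|$, we obtain

$$\Delta\mathcal L\le C\mu^2r^2\log^3p\sum_{j\in O}(1+|Y_j|^2).$$

Given the past, the expected contribution of step $j$ to the last sum is $\alpha_j(1+|m_j|^2+2v_j)\le C\log^4p$. There are at most $N$ steps. ∎

#### Completing the proof

Take an $\varepsilon$-accurate procedure, and let $\hat\theta$ be the projection of $\hat\beta_{\cdot,1}/(\kappa\mu)$ onto the unit ball. Since $\kappa\mu=4\eta$ and $|\hat\theta-\theta|\le2$, Lemma 3 gives

$$\mathbb E|\hat\theta-\theta|^2\le\tfrac1{16}+o(1)\tag{9}$$

under $\mathbb P_0$. By Lemma 4 and the agreement of the two runs, (9) also holds in the auxiliary experiment under $\mathbb P_1$.

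The auxiliary likelihood is positive and smooth in $\theta$, and its score has mean zero. The prior density vanishes on the boundary of its support. The van Trees inequality [10] therefore applies. It states that

$$\mathbb E(\hat\theta_d-\theta_d)^2\ge\frac1{\pi^2p+\mathbb E\,\mathcal I_d(\theta)},$$

where $\mathcal I_d$ is the $d$th diagonal entry of the Fisher information. Sum over $d$, and use Cauchy–Schwarz and Lemma 6. Averaging over the conditioning gives

$$\mathbb E|\hat\theta-\theta|^2\ge\frac{(1-o(1))\,p^2}{\pi^2p^2+CN\mu^2r^2\log^7p}.$$

Since $\pi^2<16$, comparison with (9) yields

$$N\ge\frac{c\,p^2}{\mu^2r^2\log^7p}.$$

For every procedure, $r^2\le\rho^2=\sqrt p\log^3p$, and we may take $r^2\le L^2=\mu^2p\log^2p$. Hence

$$N\ge c\max\Big\{\frac{p^{3/2}}{\eta^2\log^{10}p},\ \frac p{\eta^4\log^9p}\Big\}.$$

For a one-at-a-time procedure we may take $r\le5\log p$, which gives $N\ge cp^2/(\eta^2\log^9p)$. Accuracy was used only on the instances of Lemma 3, which proves the statement about $M=2$. ∎

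### B.3 Proofs of Proposition 1 and Corollary 1

**Proposition 1(a) and (c).** If $P$ is known, average the integrand of (1) over $N$ draws from $P$. By Lemma 1 the mean squared error is at most $Cp/N$. For (c), Lemma 1 gives $|\mathbb E[(f-f^*)g_v]|\le C\|f-f^*\|_{L^2(P)}$ for every unit $v$. Divide by the bin masses and return to the original units.

**Proposition 1(b).** For each $d$, average $w(X_d)\{f(X+\eta e_d)-f(X)\}/\eta$ over the same $\lceil p/\eta^4\rceil$ observations. This uses at most $Cp^2/\eta^4$ evaluations and has total variance at most $4\eta^2$.

For the bias, put

$$\lambda_{d,y}(x)=e^{V(x)-V(x-ye_d)},\qquad a_{d,y}(x)=w(x_d-y)\lambda_{d,y}(x).$$

A change of variables and the fundamental theorem of calculus show that the $d$th average has mean

$$\frac1\eta\int_0^\eta\mathbb E\big[f\,D^*(a_{d,y}e_d)\big]\,dy.$$

We have $\mathbb E\lambda_{d,y}=1$ and $|\nabla\lambda_{d,y}|\le2y\lambda_{d,y}$. The inequality $V(x)-2V(x-ye_d)+V(x-2ye_d)\le2y^2$ gives $\mathbb E\lambda_{d,y}^2\le e^{2y^2}$. So, for $0\le y\le1$, both $a_{d,y}-a_{d,0}$ and its gradient have $L^2(P)$ norm at most $Cy$.

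For a unit vector $v$, apply (2) to the field $(v_d(a_{d,y}-a_{d,0}))_d$. It follows that the bias vector has norm at most $C\eta$. Treat the denominators as in Appendix B.1 and replace $\eta$ by $c\eta$. ∎

**Corollary 1.** The upper bounds follow from Theorem 1 and Proposition 1. The lower bounds in the last two rows follow from Theorem 2.

For the first row, work in the original units. Take $P=N(0,I_p)$ and $f(x)=\operatorname{sign}\langle\theta,x\rangle\in\{\pm1\}$, with $\theta$ uniform on $\{\pm p^{-1/2}\}^p$. With $\Phi$ the standard normal distribution function,

$$\mathbb E[f\mid X_d=z]=2\Phi\big(\theta_dz/\sqrt{1-1/p}\big)-1.$$

Formula (1) then gives $\beta_{\cdot,1}=c_p\theta$, where $c_p\to\sqrt{2/\pi}$.

Given the sample and the random seed, the procedure has at most $2^N$ possible outputs. Since $\varepsilon\to0$, each output $\hat\beta_{\cdot,1}$ is within $2\varepsilon$ of $c_p\theta$ for at most $e^{o(p)}$ values of $\theta$. By Markov's inequality, accuracy requires this to happen with probability at least $3/4$. Hence $N\ge p/2$ for large $p$. ∎
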